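# QUADRATIC CERTIFICATES: EXACT ERROR FLOORS FOR ℓ∞ VERIFICATION OF AN ATTENTION ROW, UNDER UNIQUE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The scores in an attention row are related because one input produces all of them. Recent verifiers exploit this by replacing a constant bound with an affine one. We ask how much any polynomial-time verifier can gain from such relationships. We study one row with fixed output coefficients, under an $\ell_\infty$ perturbation that moves each score by at most $r$. A verifier must bound the worst drop in the output's log-odds, up to a constant factor and an additive error. We call the least achievable additive error the error floor.

Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, we compute this floor for every $r$ when the score perturbations are homogeneous polynomials of degree $d$ in the input. It equals the logarithm of the best ratio within which a polynomial of degree $\lfloor 2/d\rfloor$ approximates $e^z$ on $[-r,r]$. For linear perturbations, the floor is $r^3/12$ to leading order, and a new semidefinite certificate comes arbitrarily close to it. Convex bounds valid on the score box, including Threshold-Mass, lose about $r^2/2$ in the worst case. For quadratic forms, an affine bound in the scores achieves the floor. For higher degrees, a constant bound does. When scores have both linear and quadratic parts, we determine the floor's leading term at small perturbations.

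## 1 INTRODUCTION

A robustness verifier proves that a network's output stays in a safe range on a whole set of inputs. When the proof fails on a robust network, there are two possible explanations. The verifier may have chosen a weak bound, or every efficient method may fail on some networks of that kind. This paper separates the two explanations for an attention row.

Two recent methods frame the question. Vertex-Softmax computes the best constant bound allowed by the individual score ranges (Rezazadeh & Davoodi, 2026). Threshold-Mass CROWN instead returns an affine function of the scores, so that later steps can use their common origin (Anonymous, 2026). The affine bound certifies more properties in experiments, although it yields few certificates on harder architectures. This suggests a sequence of bounds that are constant, affine, quadratic, and so on. Does every step help, and where does polynomial time run out?

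We answer for one row with fixed output coefficients and an $\ell_\infty$ input region. Let $\Delta$ be the largest drop in the output's log-odds. We seek a polynomial-time bound between $\Delta$ and $C\Delta+E$. The constants may depend on the score radius $r$, but not on the number of tokens or inputs. The infimum of the achievable $E$ is the **error floor**. It is the margin that a verifier needs, in the worst case, even for rows whose true drop is negligible.

The answer depends on how the scores are computed. Let $\lambda_p(r)$ be the least value of $\log\Lambda$ for which a polynomial $Q$ of degree at most $p$ satisfies
$$Q(z)\le e^z\le\Lambda Q(z)\qquad\text{for } |z|\le r. \tag{1}$$
Table 1 states our main result. Polynomial time can use dependence of total degree two in the input, and higher degrees do not lower the floor.

Table 1: Error floors for one row with fixed coefficients under $\ell_\infty$ perturbations. The upper bounds are unconditional. All lower bounds assume $\mathrm P\ne\mathrm{NP}$, and the first two also assume the Unique Games Conjecture.

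| Score perturbation | Bound in the scores | Floor | Small $r$ | $r=1$ |
|---|---|---|---|---|
| Linear | Quadratic | $\lambda_2(r)$ | $r^3/12$ | $\approx0.08$ |
| Quadratic form | Affine | $\lambda_1(r)$ | $r^2/2$ | $\approx0.47$ |
| Form of degree $\ge3$ | Constant | $\lambda_0(r)$ | $2r$ | $2$ |

The first line covers a perturbed query attending to fixed keys. In this case, score-box relaxations lose a full order of $r$. We prove that convex bounds valid on the score box have worst-case error at least $\lambda_1(r)$, even after subexponentially many input splits. Our certificate removes this loss with one moment matrix on the input. It does not sort the coefficients or solve any threshold problem separately.

Dot-product attention can have both linear and quadratic score perturbations. Under the same complexity assumptions, we find the exact leading term of its floor as the perturbation shrinks. We also obtain cubic error, up to logarithms and a slightly enlarged comparison radius, for complete smooth networks with known derivative bounds.

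## 2 RELATED WORK

Three lines of work meet here. Attention relaxations pose the problem, semidefinite rounding supports the algorithm, and hardness of approximation supplies the lower bound.

**Attention and softmax bounds.** Wei et al. (2023) and Zhang et al. (2024) bound individual attention probabilities. Vertex-Softmax and Threshold-Mass use the whole coefficient vector. None of these works identifies the best accuracy possible in polynomial time. The closest complexity results are those of Ataei (2026a). That paper proves constant-factor inapproximability when a query and a key vary together, and gives a relaxation with a second-order gap. Ataei (2026b) extends the second-order analysis through depth. Those gaps allow no multiplicative error, so they measure a different quantity from ours. Our lower bounds are matched by an algorithm, and they apply even when every key is fixed.

**Semidefinite verification.** Salman et al. (2019) study the limits of neuron-wise convex relaxations, and Raghunathan et al. (2018) certify ReLU networks with semidefinite programs. Dvijotham et al. (2018) obtain third-order accuracy for one smooth hidden layer on Euclidean balls, where quadratic optimization is exact. On a cube, we use the Gaussian truncation idea of Alon & Naor (2006) and Charikar & Wirth (2004).

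**Hardness from matching moments.** Our reduction follows the template of Khot et al. (2007) and uses the invariance method of Mossel et al. (2010). The principle that efficient algorithms see only two moments comes from Raghavendra (2008), Austrin & Mossel (2009), and Austrin & Håstad (2013). The duality between moment matching and polynomial approximation is classical; Wu & Yang (2016) use it for statistical lower bounds. Our contribution is to realize these tests as attention rows and to match their values with a certificate. A recent preprint announces a proof of the Unique Games Conjecture (OpenAI, 2026). We keep the conjecture as an explicit assumption. Given that proof, $\mathrm P\ne\mathrm{NP}$ suffices throughout.

## 3 THE ERROR FLOOR OF AN ATTENTION ROW

We first express the row as a ratio of two exponential sums. A polynomial approximation of the exponential then gives a certificate. A pair of distributions that no such polynomial can distinguish gives a matching lower bound.

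### 3.1 THE VERIFICATION PROBLEM

**Problem statement.** The input $x$ ranges over $\mathcal X=[-1,1]^n$, with the perturbation size absorbed into the weights. The scores are $s_j(x)=b_j+z_j(x)$ for $j=1,\dots,K$, where $z_j(0)=0$. The output is $F_c(s)=c^\top\mathrm{softmax}(s)$. We rescale the nonconstant vector $c$ so that its smallest entry is $0$ and its largest is $1$.

Let $\alpha$ and $\beta$ be the probability vectors proportional to $c_je^{b_j}$ and $(1-c_j)e^{b_j}$. Define
$$A(x)=\sum_j\alpha_je^{z_j(x)},\qquad B(x)=\sum_j\beta_je^{z_j(x)},\qquad \Delta=\max_{x\in\mathcal X}\log\frac{B(x)}{A(x)}. \tag{2}$$
The log-odds $\log(F_c/(1-F_c))$ falls by exactly $\log(B(x)/A(x))$ when the input moves from $0$ to $x$. An upper bound on $\Delta$ is therefore equivalent to a lower bound on the output.

When every $c_j$ is $0$ or $1$, the output is a single threshold mass. The sum $A$ then runs over the high group and $B$ over the low group. All our hard rows have this form.

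A row is specified by rational $\alpha,\beta$ and rational coefficients for the polynomials $z_j$. We consider two kinds of classes, with fixed rational radii.

- In $\mathcal C_d(r)$, each $z_j$ is homogeneous of degree $d$, and $|z_j|\le r$ on $\mathcal X$.
- In $\mathcal C(r,h)$, each $z_j=u_j+v_j$ has a linear part with $|u_j|\le r$ and a quadratic form with $|v_j|\le h$ on $\mathcal X$.

Thus $\mathcal C_1(r)=\mathcal C(r,0)$ and $\mathcal C_2(r)=\mathcal C(0,r)$. As in backward verification, the radii are supplied as valid bounds.

The **error floor** $E(\mathcal C)$ is the infimum of the numbers $E$ with the following property. There are a constant $C$ and a deterministic polynomial-time algorithm whose output $V$ satisfies
$$\Delta\le V\le C\Delta+E\qquad\text{for every row in }\mathcal C. \tag{3}$$
We write **Assumption UG** for the Unique Games Conjecture (Khot, 2002) together with $\mathrm P\ne\mathrm{NP}$.

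### 3.2 WHAT TWO MOMENTS CANNOT DISTINGUISH

A four-token example explains the constant $1/12$. Suppose the low group has score perturbations $r$ and $-r/2$, with weights $1/3$ and $2/3$. Give the high group the opposite perturbations with the same weights.

Both groups have mean zero and variance $r^2/2$, so every quadratic has the same average on them. Their third moments are $\pm r^3/4$. Their log-sum-exp values therefore differ by about $r^3/12$. A verifier that sees only two moments cannot rule out this configuration.

The next lemma gives the extremal version of this example at every radius. We write $\mathbb E_\pm$ for expectation under a measure $\mu^\pm$.

**Lemma 3.1** (Extremal polynomials and distributions)**.** *Let $r>0$ and $p\in\{0,1,2\}$. Some polynomial of degree $p$ with positive leading coefficient attains $\lambda_p(r)$. There are finitely supported probability measures $\mu^\pm$ on $[-r,r]$ with equal moments up to order $p$ and $\mathbb E_+e^z=e^{\lambda_p(r)}\,\mathbb E_-e^z$. The values are*
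$$\lambda_0=2r,\qquad \lambda_1=\log\frac{\sinh r}{r}+r\coth r-1,\qquad \lambda_2=2(\operatorname{artanh}a-a),$$
*where $a\in(0,1)$ solves the scalar equation (7) in Appendix A.1.*

These approximation errors are also the computational limits.

**Theorem 3.2** (Exact error floors)**.** *Under Assumption UG, for every $r>0$ and $d\ge1$,*
$$E(\mathcal C_d(r))=\lambda_{\lfloor 2/d\rfloor}(r).$$
*The upper bound is unconditional. For $d\ge3$, the lower bound needs only $\mathrm P\ne\mathrm{NP}$.*

Sections 3.3 and 3.4 establish the two directions. We treat $\mathcal C(r,h)$ throughout, which covers $d=1$ and $d=2$ together.

### 3.3 BUILDING THE CERTIFICATE

We replace each exponential by a function that is quadratic in the input. A **sandwich** for $(r,h)$ is a number $\Lambda$ and a polynomial
$$Q(u,v)=q_0+q_1u+q_2(u^2+2v),\qquad q_2\ge0,$$
such that $Q(u,v)\le e^{u+v}\le\Lambda Q(u,v)$ on $[-r,r]\times[-h,h]$.

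Write $u_j(x)=k_j^\top x$ and $v_j(x)=x^\top M_jx$, with $M_j$ symmetric. We relax the pair $(x,xx^\top)$ to the set
$$\mathcal M=\{(m,X):\ X\succeq mm^\top,\ X_{ii}\le1\text{ for all }i\}.$$
Let $\mathcal M'$ add the valid constraints $|\langle M_j,X\rangle|\le h$. The relaxed contribution of token $j$ is
$$Q_j(m,X)=q_0+q_1k_j^\top m+q_2\big(k_j^\top Xk_j+2\langle M_j,X\rangle\big).$$
The **quadratic certificate** is
$$\widehat\Delta=\log\Lambda+\log\max_{(m,X)\in\mathcal M'}\frac{\sum_j\beta_jQ_j(m,X)}{\sum_j\alpha_jQ_j(m,X)}. \tag{4}$$
The denominator is positive, so bisection reduces (4) to semidefinite programs.

**Theorem 3.3** (Validity and accuracy of the certificate)**.** *Fix a sandwich for $(r,h)$. There is a constant $C$, depending only on the radii and the sandwich, such that every row in $\mathcal C(r,h)$ satisfies*
$$\Delta\le\widehat\Delta\le\log\Lambda+C\Delta^{1/3}.$$
*Consequently $E(\mathcal C(r,h))\le\log\Lambda$.*

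The sandwich error is paid only once. If the true drop is small, testing inputs near zero bounds the linear and quadratic terms of $B-A$. The semidefinite program can confirm both bounds. Its multiplicative loss therefore applies only to quantities that vanish with $\Delta$. Appendix A.3 gives the proof.

Using the same $Q$ for every token matters. It makes the quadratic in (4) a combination of the row's own Taylor terms, which the true drop controls.

### 3.4 WHY NO EFFICIENT VERIFIER CAN DO BETTER

A **matched pair** consists of two finitely supported probability measures $\mu^\pm$ on $[-r,r]\times[-h,h]$ with equal expectations of $u$, $u^2$, and $v$. Its separation is
$$S=\log\big(\mathbb E_+e^{u+v}/\mathbb E_-e^{u+v}\big).$$
We hide such a pair in a large row. If a unique game is nearly satisfiable, some input gives the two groups approximately these distributions. If the game has small value, no input separates the groups.

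**Theorem 3.4** (Hardness from a matched pair)**.** *Fix a matched pair with separation $S$, and fix $R\ge1$ and $\varepsilon>0$. There is $\zeta>0$ such that, for each fixed alphabet size, a polynomial-time reduction maps unique games to rows in $\mathcal C(r,h)$ with these properties.*

1. *If the game has value at least $1-\zeta$, then $\Delta\ge S-\varepsilon$.*
2. *If the game has value at most $\zeta$, then $|\log(B(x)/A(x))|\le\varepsilon$ throughout $[-R,R]^n$.*

*Consequently $E(\mathcal C(r,h))\ge S$ under Assumption UG.*

The robust rows in this theorem remain nearly constant on a region $R$ times larger than the one being verified. Their score ranges are also exact. The difficulty thus comes from the relationships between scores, and tighter score intervals would not remove it. Appendix B.2 proves the theorem.

Parity equations give the remaining case. They also recover most of the linear bound without Unique Games.

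**Proposition 3.5** (Lower bounds from parity)**.** *If $\mathrm P\ne\mathrm{NP}$, then $E(\mathcal C_d(r))=2r$ for $d\ge3$, and*
$$E(\mathcal C_1(r))\ge2\operatorname{artanh}\big(\tanh^3(r/3)\big).$$

The last expression is $2r^3/27$ to leading order, which is eight ninths of the exact floor. Appendix B.3 gives both reductions.

*Proof of Theorem 3.2.* For $d=1$, Lemma 3.1 with $p=2$ gives a sandwich and a matched pair in the variable $u$, both with value $\lambda_2(r)$. For $d=2$, the case $p=1$ gives both in the variable $v$, with value $\lambda_1(r)$. Apply Theorems 3.3 and 3.4. Proposition 3.5 covers $d\ge3$. □

### 3.5 SCORES WITH LINEAR AND QUADRATIC PARTS

When the query and keys are affine in the input, their inner products have both parts. Shrinking the perturbation scales $r$ linearly and $h$ quadratically. The ratio $\theta=h/r^2$ stays fixed and determines the leading constant.

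**Theorem 3.6** (The floor at small perturbations)**.** *Under Assumption UG, for each fixed rational $\theta\ge0$,*
$$E(\mathcal C(r,\theta r^2))=\kappa(\theta)\,r^3+O(r^4)\qquad\text{as }r\to0.$$
*For $\theta\le1/3$, $\kappa(\theta)=2y^3/3$, where $y\in[1/2,1]$ solves $2y^3+3y^2=1+12\theta$. For $\theta\ge1/3$, $\kappa(\theta)=2\theta$. The upper bound is unconditional.*

At $\theta=0$, we have $y=1/2$ and $\kappa=1/12$. For $\theta\ge1/3$, the leading term is $2rh$, which comes entirely from the product of the two parts. Appendix A.4 gives the sandwich and the matched pair.

## 4 USING THE CERTIFICATE IN A VERIFIER

A verifier can compute (4) alongside an existing bound and keep the stronger result. This section shows that score-box relaxations cannot reproduce the gain, and that the cubic rate extends beyond one row.

**Comparing with score-box bounds.** The score box of an input region is the product of its individual score ranges. The next result covers every convex lower bound on that box. It includes Threshold-Mass with any slopes, the exact scalar bound, and the convex envelope. We write $\sigma$ for the sigmoid.

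**Proposition 4.1** (A barrier for convex bounds and branching)**.** *Fix $r,\varepsilon>0$. There are $\nu>0$ and rows in $\mathcal C_1(r)$ with $n$ inputs, $O(n)$ tokens, and constant output $1/2$ that have the following property. If at most $e^{\nu n}$ sub-boxes cover $\mathcal X$, one contains a point $x$ at which*
$$g(s(x))\le\sigma(-\lambda_1(r)+\varepsilon)$$
*for every convex function $g$ that satisfies $g\le F_c$ on that sub-box's score box.*

The proposition is unconditional and allows exact propagation to the input. Appendix B.4 proves it.

For linear scores with negligible true drop and a small log-odds margin $\gamma$, the results give three radius limits. Constant bounds can fail beyond score radius $\gamma/2$. Convex score-box bounds can fail beyond about $(2\gamma)^{1/2}$. The quadratic certificate reaches about $(12\gamma)^{1/3}$, which is optimal under Assumption UG.

**Complete smooth networks.** Let $f\in C^3(\mathcal X)$ be a network's margin. Suppose its gradient and Hessian at zero are available, together with a constant $\Gamma$ such that
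$$|D^2f(0)[x,x]|\le\Gamma\|x\|_\infty^2,\qquad |D^3f(y)[x,x,x]|\le\Gamma\|x\|_\infty^3$$
for all $x$ and all $y\in\mathcal X$. Define $\Delta_f(\rho)=f(0)-\min_{\|x\|_\infty\le\rho}f(x)$ and
$$\widehat\Delta_f(\rho)=\frac{\Gamma\rho^3}{6}+\max_{(m,X)\in\mathcal M}\Big[-\rho\,\nabla f(0)^\top m-\frac{\rho^2}{2}\langle\nabla^2f(0),X\rangle\Big]. \tag{5}$$

**Theorem 4.2** (Cubic error for smooth networks)**.** *Let $0<\rho<1$ and $T=1+2\sqrt{\log(1/\rho)}$, and suppose $T\rho\le1$. Then*
$$\Delta_f(\rho)\le\widehat\Delta_f(\rho)\le\Delta_f(T\rho)+5\Gamma T^3\rho^3.$$
*Conversely, fix $\rho\in(0,1]$ and $\varepsilon>0$. For attention rows with $\Gamma$ an absolute constant, it is NP-hard to distinguish $\Delta_f(\rho)\ge\frac12\tanh^3(\rho/3)-\varepsilon$ from $\Delta_f(1)\le\varepsilon$.*

Thus the exponent three cannot be improved in this form of guarantee unless $\mathrm P=\mathrm{NP}$. The bound applies to a transformer with smooth activations and normalization whenever $\Gamma$ can be supplied. Appendices A.5 and B.3 prove the two parts.

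## 5 LIMITATIONS

The exact floors concern one row with fixed coefficients. The constant $C$ in (3) may grow as $E$ approaches the floor, and we do not determine this trade-off. For mixed scores, only the leading term is sharp.

The lower bounds are worst-case statements in growing dimension. For nonlinear scores, they use keys that depend on a shared input. They do not establish the same floors for independently perturbed tokens or for trained models.

We report no experiments. Semidefinite programs cost more than bound propagation, and the constant $\Gamma$ of a deep network may be large.

## 6 CONCLUSION

Under Assumption UG, the value of retaining score dependence in an attention row has an exact limit. For homogeneous score perturbations on a cube, it is a polynomial approximation error of the exponential. Quadratic, affine, and constant bounds each achieve that limit for one type of score computation. For a perturbed query with fixed keys, score-box relaxations fall one order of the radius short, and a quadratic certificate closes the gap.

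## REFERENCES

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 2006.

Anonymous. Threshold-Mass CROWN: Bounding attention for transformer verification. Submission to ICLR 2027, 2026.

M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026a.

M. Ataei. Conic programming for transformer certification. arXiv:2612.50919, 2026b.

P. Austrin and J. Håstad. On the usefulness of predicates. *ACM Transactions on Computation Theory*, 2013.

P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.

M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *FOCS*, 2004.

K. Dvijotham, R. Stanforth, S. Gowal, T. Mann, and P. Kohli. A dual approach to scalable verification of deep networks. In *UAI*, 2018.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

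S. Khot. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. In *NeurIPS*, 2018.

N. Rezazadeh and A. Gholami Davoodi. Vertex-Softmax: Tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*, 2019.

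D. Wei, H. Wu, M. Wu, P.-Y. Chen, C. Barrett, and E. Farchi. Convex bounds on the softmax function with applications to robustness verification. In *AISTATS*, 2023.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

Y. Zhang, L. Shen, S. Guo, and S. Ji. GaLileo: General linear relaxation framework for tightening robustness certification of transformers. In *AAAI*, 2024.

## A POLYNOMIAL BOUNDS AND PROOFS OF THE CERTIFICATES

We first construct the extremal polynomials. We then prove a rounding lemma and use it to analyze both certificates.

### A.1 THE EXTREMAL POLYNOMIALS

*Proof of Lemma 3.1.* Suppose $Q$ satisfies (1) and $\mu^\pm$ have equal moments up to its degree. Then
$$\mathbb E_+e^z\le\Lambda\,\mathbb E_+Q=\Lambda\,\mathbb E_-Q\le\Lambda\,\mathbb E_-e^z. \tag{6}$$
It suffices to exhibit a polynomial and a pair that give equality. For $p=0$, take $Q=e^{-r}$ and point masses at $\pm r$.

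**Degree one.** The chord $J(z)=\cosh r+z\sinh(r)/r$ lies above $e^z$ on $[-r,r]$, with equality at the endpoints. The ratio $J(z)e^{-z}$ has its maximum at the interior point $\bar z=1-r\coth r$. Call this maximum $\Lambda$ and put $Q=J/\Lambda$. Let $\mu^-$ be the point mass at $\bar z$. Let $\mu^+$ be supported on $\{-r,r\}$ with mean $\bar z$. These choices give equality in (6) and the stated value of $\lambda_1$.

**Degree two.** For $0\le a<1$, define
$$g_a(y)=\big((y+1)^2+1-a^2\big)e^{-y},\qquad g_a'(y)=(a^2-y^2)e^{-y}.$$
For $a>0$, this function decreases from $+\infty$ to $g_a(-a)=2(1-a)e^a$. It then increases to $g_a(a)=2(1+a)e^{-a}$ and finally decreases to zero. Hence there are unique points $y_-<-a$ and $y_+>a$ with
$$g_a(y_-)=g_a(a),\qquad g_a(y_+)=g_a(-a).$$

Both points depend continuously on $a$. As $a\to0$, both tend to zero because $g_0$ is strictly decreasing. As $a\to1$, we have $g_a(-a)\to0$, so $y_+\to\infty$. We can therefore choose $a$ with
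$$y_+(a)-y_-(a)=2r. \tag{7}$$

Put $\bar y=(y_++y_-)/2$, and define
$$Q(z)=\frac{e^z\,g_a(z+\bar y)}{g_a(a)},\qquad \Lambda=\frac{g_a(a)}{g_a(-a)}=\frac{1+a}{1-a}\,e^{-2a}.$$
This $Q$ is a quadratic with positive leading coefficient, and it satisfies (1).

Subtract $\bar y$ from $y_-,-a,a,y_+$ to obtain $z_0<z_1<z_2<z_3$. Then $Q=e^z$ at $z_0,z_2$, and $\Lambda Q=e^z$ at $z_1,z_3$. The divided-difference weights $\omega_i=\prod_{k\ne i}(z_i-z_k)^{-1}$ annihilate quadratics and have signs $-,+,-,+$. Normalizing their positive and negative parts gives $\mu^+$ on $\{z_1,z_3\}$ and $\mu^-$ on $\{z_0,z_2\}$. These measures give equality in (6). □

### A.2 ROUNDING A MOMENT MATRIX

A point of $\mathcal M$ need not come from a distribution on the cube. It nearly comes from a distribution on a slightly larger cube. We use Grothendieck's inequality in the following form: for vectors $a_i,b_k$ in a real Hilbert space,
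$$\Big|\sum_{i,k}H_{ik}\langle a_i,b_k\rangle\Big|\le2\,\max_{x,y\in\mathcal X}x^\top Hy\cdot\max_i\|a_i\|\cdot\max_k\|b_k\|.$$

**Lemma A.1** (Clipped Gaussian rounding)**.** *Let $H$ be symmetric with $|x^\top Hx|\le\Gamma$ on $\mathcal X$. For $(m,X)\in\mathcal M$ and $t\ge0$, there is a random vector $Y$ with $\|Y\|_\infty\le1+t$, $\mathbb EY=m$, and*
$$|\mathbb E\,Y^\top HY-\langle H,X\rangle|\le8\Gamma e^{-t^2/4}.$$

*Proof.* Let $G$ be a centered Gaussian with covariance $X-mm^\top$. Clip each coordinate to $[-t,t]$ to obtain $\tilde G$, and set $Y=m+\tilde G$. Symmetry gives $\mathbb EY=m$. The difference to be bounded equals
$$\sum_{i,k}H_{ik}\,\mathbb E\big[(\tilde G_i-G_i)(\tilde G_k+G_k)\big].$$
Each $G_i$ has variance at most one, so $\|\tilde G_k+G_k\|_2\le2$. With $\varphi$ the standard normal density,
$$\mathbb E(\tilde G_i-G_i)^2\le2\int_0^\infty y^2\varphi(t+y)\,dy\le e^{-t^2/2}.$$
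Polarization gives $x^\top Hy\le2\Gamma$ for $x,y\in\mathcal X$. Grothendieck's inequality completes the proof. □

### A.3 PROOF OF THE CERTIFICATE GUARANTEE

*Proof of Theorem 3.3.* Constants below depend only on the radii and the sandwich.

**Validity.** Since $\|k_j\|_1\le r$, every point of $\mathcal M'$ satisfies $|k_j^\top m|\le r$ and $(k_j^\top m)^2\le k_j^\top Xk_j\le r^2$. Because $q_2\ge0$,
$$Q_j(m,X)\ge Q\big(k_j^\top m,\langle M_j,X\rangle\big)\ge e^{-r-h}/\Lambda. \tag{8}$$
The $Q_j$ are also bounded above by a constant. For $x\in\mathcal X$, the point $(x,xx^\top)$ lies in $\mathcal M'$. At this point, $A(x)\ge\sum_j\alpha_jQ_j$ and $B(x)\le\Lambda\sum_j\beta_jQ_j$. Hence $\Delta\le\widehat\Delta$.

**A small drop controls two Taylor terms.** Since $\widehat\Delta$ is bounded by a constant, we may assume $\Delta\le1$. Take any $\delta\in(0,1]$ with $\delta\ge\Delta$. Put $w=\beta-\alpha$, so that $\sum_jw_j=0$ and $\sum_j|w_j|\le2$. Define
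$$N=B-A,\qquad g(x)=\sum_jw_ju_j(x),\qquad x^\top Hx=\sum_jw_j\big(u_j(x)^2+2v_j(x)\big),$$
with $H$ symmetric. On $\mathcal X$, we have $N\le(e^\delta-1)A\le C\delta$.

For $x\in\mathcal X$ and $|\tau|\le1$, we have $N(\tau x)=\sum_jw_je^{\tau u_j(x)+\tau^2v_j(x)}$. Taylor expansion in $\tau$ gives, uniformly in $x$,
$$N(\tau x)=\tau g(x)+O(\tau^2),\qquad N(\tau x)+N(-\tau x)=\tau^2x^\top Hx+O(\tau^4).$$
Take $\tau=\delta^{1/2}$ in the first identity and $\tau=\delta^{1/4}$ in the second. Since $g$ is odd, we obtain
$$|g(x)|\le C\sqrt\delta,\qquad x^\top Hx\le C\sqrt\delta\qquad(x\in\mathcal X).$$

**The relaxation confirms both bounds.** We also have $|x^\top Hx|\le2(r^2+2h)$ on $\mathcal X$. Lemma A.1 with $t^2=2\log(1/\delta)$ gives
$$\langle H,X\rangle\le C(1+t)^2\sqrt\delta+C\sqrt\delta\le C'\delta^{1/3}.$$
Since $m\in\mathcal X$ and $q_2\ge0$,
$$\sum_jw_jQ_j(m,X)=q_1g(m)+q_2\langle H,X\rangle\le C''\delta^{1/3}.$$
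By (8), the ratio in (4) is at most $1+C'''\delta^{1/3}$. Letting $\delta$ decrease to $\Delta$ proves the inequality.

**The floor.** For every $\varepsilon>0$, we have $C\Delta^{1/3}\le\varepsilon+C^3\varepsilon^{-2}\Delta$. The sandwich can be made rational with an arbitrarily small increase in $\Lambda$.

The set $\mathcal M'$ is bounded and contains $(0,I/2)$ in its interior. Indeed, averaging $v_j$ over random signs gives $|\operatorname{tr}M_j|\le h$, and the constraints on $M_j$ are vacuous when $h=0$. The ellipsoid method therefore computes (4) from above, within $\varepsilon$, in polynomial time. This gives (3) for every $E>\log\Lambda$. □

### A.4 THE LEADING CONSTANT FOR MIXED SCORES

*Proof of Theorem 3.6.* Write $u=r\bar u$ and $v=r^2\bar v$, with $|\bar u|\le1$ and $|\bar v|\le\theta$. For a constant $\omega$, put $Q_0=1+(1+\omega r^2)u+u^2/2+v$. Then
$$e^{u+v}=Q_0+r^3\psi+O(r^4),\qquad \psi=\bar u^3/6+\bar u\bar v-\omega\bar u.$$
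Since $Q_0=1+O(r)$, a constant multiple of $Q_0$ is a sandwich with $\log\Lambda\le2r^3\max|\psi|+O(r^4)$. The function $\psi$ is odd in $\bar u$, so we need only bound it for $\bar u\in[0,1]$.

For $\theta\le1/3$, choose $\omega=y^2/2-\theta$. Then
$$\bar u^3/6-y^2\bar u/2\ \le\ \psi\ \le\ \bar u^3/6+(2\theta-y^2/2)\bar u.$$
The left side has minimum $-y^3/3$, attained at $\bar u=y$. The right side is convex, with endpoint values $0$ and $y^3/3$. Thus $|\psi|\le\kappa/2$.

For $\theta\ge1/3$, choose $\omega=1/6$ and set $y=1$. Then $|\psi|\le\bar u\big(\theta+(1-\bar u^2)/6\big)$. This expression increases on $[0,1]$, so again $|\psi|\le\theta=\kappa/2$. Theorem 3.3 gives the upper bound.

In both cases, $\psi=\kappa/2$ at the points $(\bar u,\bar v)=(1,\theta)$ and $(-y,-\theta)$. Let $\mu^+$ give them probabilities $y/(1+y)$ and $1/(1+y)$. Then $\mathbb E_+u=0$. Let $\mu^-$ be its image under $u\mapsto-u$.

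This is a matched pair, so $\mathbb E_+Q_0=\mathbb E_-Q_0$. Since $\mathbb E_\pm\psi=\pm\kappa/2$, its separation is $\kappa r^3+O(r^4)$. Theorem 3.4 gives the lower bound. □

At $\theta=0$, the same sandwich and pair show through (6) that $\lambda_2(r)=r^3/12+O(r^4)$.

### A.5 THE UPPER BOUND FOR SMOOTH NETWORKS

*Proof of the inequalities in Theorem 4.2.* Taylor's theorem and the points $(x,xx^\top)\in\mathcal M$ give $\Delta_f(\rho)\le\widehat\Delta_f(\rho)$.

Apply Lemma A.1 to a maximizer in (5), with $H=\nabla^2f(0)$ and $t=T-1$. Here $e^{-t^2/4}=\rho$. The maximum in (5) is therefore at most
$$\mathbb E\Big[-\rho\,\nabla f(0)^\top Y-\frac{\rho^2}{2}Y^\top HY\Big]+4\Gamma\rho^3.$$
Since $\|\rho Y\|_\infty\le T\rho\le1$, Taylor's theorem bounds the expectation by $\Delta_f(T\rho)+\Gamma T^3\rho^3/6$. Adding the term $\Gamma\rho^3/6$ from (5) and using $T\ge1$ proves the claim. □

## B LOWER BOUNDS

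We first show that functions without influential coordinates cannot distinguish two distributions with the same first two moments. We then build the hard rows. The final two subsections treat parity equations and score-box bounds.

### B.1 AN INVARIANCE LEMMA

We include a proof of the form of the invariance principle of Mossel et al. (2010) that we need.

Let $\xi^+$ and $\xi^-$ be finitely supported random vectors in $[-1+\eta,1-\eta]^{n_0}$, where $0<\eta<1$. Assume they have equal means and equal second-moment matrices. For each coordinate $a$, let $m_a$ be the common mean and put $\chi_a(y)=(y-m_a)/\sqrt{1-m_a^2}$. Under either distribution,
$$\mathbb E\chi_a(\xi_a)=0,\qquad \mathbb E\chi_a(\xi_a)^2\le\frac{(1-\eta)^2-m_a^2}{1-m_a^2}\le(1-\eta)^2. \tag{9}$$

For each $a$, let $f_a:[-1,1]^L\to[-1,1]$ be multilinear. Expand it as
$$f_a(t)=\sum_{S\subseteq[L]}\hat f_a(S)\prod_{\ell\in S}\chi_a(t_\ell).$$
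These products are orthonormal when the $t_\ell$ are independent signs with mean $m_a$. Hence $\sum_S\hat f_a(S)^2\le1$. For a degree cutoff $D$, define the influences
$$I_\ell(f_a)=\sum_{S\ni\ell,\ |S|\le D}\hat f_a(S)^2,\qquad\text{so that}\qquad \sum_\ell I_\ell(f_a)\le D.$$

Draw $L$ independent copies of $\xi^\pm$. Let $t^a\in[-1,1]^L$ list their $a$-th coordinates, and write $f(t)=(f_a(t^a))_a$. In this subsection and the next, $\mathbb E_\pm$ refers to this draw.

**Lemma B.1** (Invariance)**.** *For every smooth $\phi:\mathbb R^{n_0}\to\mathbb R$,*
$$|\mathbb E_+\phi(f(t))-\mathbb E_-\phi(f(t))|\le C(1-\eta)^D+C_D\max_{a,\ell}I_\ell(f_a)^{1/2}.$$
*The constants are independent of $L$ and of the functions $f_a$. The constant $C$ is also independent of $D$.*

*Proof.* Modify $\phi$ outside the cube so that its first three derivatives are bounded. By (9), discarding terms of degree above $D$ changes each $f_a$ by at most $(1-\eta)^D$ in $L_2$, under either distribution. This accounts for the first error term.

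**A fourth-moment bound.** Consider independent centered variables with second moments at most $1$ and fourth moments at most $c_4$. Let $g$ be a multilinear polynomial in them of degree at most $D$. Write $\|g\|$ for the Euclidean norm of its coefficients. We claim that $\mathbb Eg^4\le C_1^D\|g\|^4$, where $C_1=\max\{16,3c_4\}$.

Induct on the number of variables, writing $g=p+\chi q$ with $\chi$ the last variable. Expand the fourth power and use $4|\chi^3pq^3|\le2\chi^2p^2q^2+2\chi^4q^4$. This gives
$$\mathbb Eg^4\le\mathbb Ep^4+8\,\mathbb Ep^2q^2+3c_4\,\mathbb Eq^4.$$
The degree of $q$ is at most $D-1$. Cauchy–Schwarz and the induction hypothesis bound the right side by $C_1^D(\|p\|^2+\|q\|^2)^2$, which proves the claim.

**Replacing one copy at a time.** Change the $L$ copies from $\xi^+$ to $\xi^-$ in order. At step $\ell$, write the truncated $f_a$ as $p_a+\chi_a(t^a_\ell)q_a$. The polynomials $p_a,q_a$ do not depend on copy $\ell$, and $\|q_a\|^2=I_\ell(f_a)$.

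Expand $\phi$ to second order about $(p_a)_a$. Matching moments make these terms agree in expectation under the two distributions. Since the $\chi_a$ are bounded, the remainders contribute at most
$$C\sum_a\mathbb E|q_a|^3\le C\,C_1^{3D/4}\sum_aI_\ell(f_a)^{3/2}.$$
Summing over $\ell$ and using $\sum_\ell I_\ell(f_a)\le D$ gives the second error term. □

### B.2 FROM UNIQUE GAMES TO ATTENTION ROWS

A unique game has a distribution on edges $(U,W)$ of a bipartite graph and a permutation $\pi_{UW}$ of $[L]$ for each edge. A labeling $\mathrm{lab}$ satisfies an edge when $\mathrm{lab}(U)=\pi_{UW}(\mathrm{lab}(W))$. The game's value is the largest probability of satisfying a random edge. The conjecture states that for every $\zeta>0$, some $L$ makes it NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

*Proof of Theorem 3.4.* We encode the matched pair by two random vectors, build the row, and check the two cases.

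**Encoding the pair.** Draw $(u,v)$ from $\mu^\pm$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_N$. Conditional on $(u,v)$, draw independent signs $\tau_1,\dots,\tau_N$ with mean $v/h$, independently of the $\epsilon_a$. We interpret $0/0$ as $0$. With coordinates indexed by $0,\dots,2N$, set
$$\xi^\pm=(1-\eta)\big(u/r,\ \epsilon_1,\dots,\epsilon_N,\ \epsilon_1\tau_1,\dots,\epsilon_N\tau_N\big).$$
The first two moments of this vector depend only on the expectations of $u$, $u^2$, and $v$. They therefore agree under the two distributions. Define
$$\phi_\rho(y)=\exp\Big(\rho ry_0+\frac{\rho^2h}{N}\sum_{a=1}^Ny_ay_{N+a}\Big).$$
As $N\to\infty$ and $\eta\to0$, the expectation of $\phi_1(\xi^\pm)$ converges to that of $e^{u+v}$ under $\mu^\pm$. Fix $N$ and $\eta$ so that
$$\log\big(\mathbb E\phi_1(\xi^+)/\mathbb E\phi_1(\xi^-)\big)\ge S-\varepsilon/2. \tag{10}$$

**Building the row.** Create an input coordinate $x_{W,a}(y)$ for each right vertex $W$, each $a\in\{0,\dots,2N\}$, and each $y\in\{\pm1\}^L$. Define
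$$f_{W,a}(t)=\sum_yx_{W,a}(y)\prod_{\ell=1}^L\frac{1+t_\ell y_\ell}{2},\qquad f_{U,a}(t)=\mathbb E_{W\mid U}\,f_{W,a}(t\circ\pi_{UW}),$$
where $(t\circ\pi)_\ell=t_{\pi(\ell)}$. For fixed $t\in[-1,1]^L$, each value is a convex combination of input coordinates. For fixed $x\in\mathcal X$, each is a multilinear function of $t$ bounded by one.

Create one token for each left vertex $U$, each sign $\pm$, and each possible outcome $t=(t^0,\dots,t^{2N})$ of $L$ copies of $\xi^\pm$. Its nominal weight $e^{b_j}$ is the probability of $(U,t)$, and its score perturbation is
$$z(x)=rf_{U,0}(t^0)+\frac hN\sum_{a=1}^Nf_{U,a}(t^a)\,f_{U,N+a}(t^{N+a}).$$
Tokens with sign $+$ have coefficient $0$, and tokens with sign $-$ have coefficient $1$.

This row lies in $\mathcal C(r,h)$ and has polynomial size for fixed $L$. Making each table $x_{W,a}$ constant shows that every perturbation attains both values $\pm(r+h)$. For $x\in\mathcal X$ and $\rho\ge1$,
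$$B(\rho x)=\mathbb E_U\mathbb E_+\phi_\rho(f_U(t)),\qquad A(\rho x)=\mathbb E_U\mathbb E_-\phi_\rho(f_U(t)). \tag{11}$$

**Games of large value.** Take a labeling of value at least $1-\zeta$, and set $x_{W,a}(y)=y_{\mathrm{lab}(W)}$. Let $\zeta_U$ be the conditional probability that an edge at $U$ is violated. Then
$$|f_{U,a}(t^a)-t^a_{\mathrm{lab}(U)}|\le2\zeta_U,\qquad \mathbb E_U\zeta_U\le\zeta.$$
Since $\phi_1$ is Lipschitz on the cube, $B(x)$ and $A(x)$ lie within $O(\zeta)$ of $\mathbb E\phi_1(\xi^+)$ and $\mathbb E\phi_1(\xi^-)$. Both are at least $e^{-r-h}$. For small $\zeta$, equation (10) gives $\Delta\ge S-\varepsilon$.

**Games of small value.** Fix any $x\in\mathcal X$. Influence is a convex function of the coefficients, so
$$I_\ell(f_{U,a})\le\mathbb E_{W\mid U}\,I_{\pi_{UW}^{-1}(\ell)}(f_{W,a}). \tag{12}$$
Let $J_U=\max_{a,\ell}I_\ell(f_{U,a})$, and label $U$ with a maximizing $\ell$. To label $W$, choose $a$ uniformly, then choose each $\ell$ with probability at least $I_\ell(f_{W,a})/D$. This is possible because these numbers sum to at most one.

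By (12), the expected value of this labeling is at least $\mathbb E_UJ_U/((2N+1)D)$. If the game has value at most $\zeta$, it follows that $\mathbb E_UJ_U\le(2N+1)D\zeta$. Equation (11), Lemma B.1, and Jensen's inequality now give
$$|B(Rx)-A(Rx)|\le C(1-\eta)^D+C_D\sqrt{(2N+1)D\zeta}.$$
Both $A(Rx)$ and $B(Rx)$ are at least $e^{-Rr-R^2h}$. Choose $D$ large and then $\zeta$ small to obtain $|\log(B(Rx)/A(Rx))|\le\varepsilon$. Neither choice depends on $L$.

**Rational data and the floor.** Once $L$ is fixed, approximate the support points and probabilities of $\xi^\pm$ by rationals. This changes $A$ and $B$ uniformly by an arbitrarily small amount, which we absorb into $\varepsilon$.

Finally, suppose an algorithm satisfies (3) with $E<S$. Choose $\varepsilon$ with $C\varepsilon+E<S-\varepsilon$. The algorithm then distinguishes the two kinds of games, contradicting Assumption UG. □

### B.3 REDUCTIONS FROM PARITY EQUATIONS

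We use the following theorem of Håstad (2001). Consider equations $y_iy_jy_k=b$ in $\pm1$ variables, each with three distinct indices. For every $\zeta>0$, it is NP-hard to distinguish systems in which a $1-\zeta$ fraction can be satisfied from those in which at most a $1/2+\zeta$ fraction can.

Write $P(x)=\mathbb E[b\,x_ix_jx_k]$, averaging over equations. In the first case, $P\ge1-2\zeta$ at some sign vector. In the second, oddness and multilinearity give $|P|\le2\zeta$ throughout the cube.

*Proof of Proposition 3.5.* We give one reduction for each type of score.

**Degree at least three.** The bound $\Delta\le2r$ always holds, so $E(\mathcal C_d(r))\le2r$. For the reverse inequality, add an input $x_0$. For each equation, create a low token with perturbation $rb\,x_ix_jx_k\,x_0^{d-3}$ and a high token with the opposite perturbation. All nominal weights are equal.

In the first case, a good assignment with $x_0=1$ gives $\Delta\ge2r-O(\zeta)$. In the second, write $x^p$ for the coordinatewise power. Then
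$$|B(x)-A(x)|=2\Big|\sum_{p\text{ odd}}\frac{r^p}{p!}\,x_0^{p(d-3)}P(x^p)\Big|\le4\zeta\sinh r.$$
Since $A\ge e^{-r}$, this gives $\Delta=O(\zeta)$.

**Linear scores.** For each equation and each $\epsilon\in\{\pm1\}^3$, create a token with perturbation $\frac r3(\epsilon_1x_i+\epsilon_2x_j+\epsilon_3x_k)$. Put it in the low group if $\epsilon_1\epsilon_2\epsilon_3=b$, and in the high group otherwise. With equal nominal weights,
$$\frac{B+A}{2}=\mathbb E\Big[\cosh\frac{rx_i}3\cosh\frac{rx_j}3\cosh\frac{rx_k}3\Big],\qquad \frac{B-A}{2}=P\Big(\sinh\frac{rx}3\Big), \tag{13}$$
where $\sinh$ acts coordinatewise.

In the first case, a good assignment gives $(B-A)/(B+A)\ge(1-2\zeta)\tanh^3(r/3)$. In the second, $|B-A|/(B+A)\le2\zeta\sinh^3(r/3)$ on the whole cube. Also
$$\log(B/A)=2\operatorname{artanh}\frac{B-A}{B+A}.$$
In both reductions, taking $\zeta$ small rules out (3) below the stated values. □

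*Proof of the hardness statement in Theorem 4.2.* Use the linear row above with $r=1$. Its output is
$$f=\frac12-\frac{B-A}{2(B+A)}.$$
Derivatives of $f$ in a direction $x$ are joint cumulants, under the attention distribution, of $c_j\in[0,1]$ and $z_j(x)$. Since $|z_j(x)|\le\|x\|_\infty$, an absolute constant $\Gamma$ suffices.

Scale a good assignment by $\rho$ in (13). This gives $\Delta_f(\rho)\ge\frac12(1-2\zeta)\tanh^3(\rho/3)$ in the first case. In the second, $\Delta_f(1)\le\zeta\sinh^3(1/3)$. □

### B.4 THE BARRIER FOR SCORE-BOX BOUNDS

*Proof of Proposition 4.1.* Approximate the degree-one pair from Appendix A.1 by a finite list. For some $\eta>0$, this gives a vector $y\in\mathbb R^N$ with entries $\pm(1-\eta)r$ and mean $\bar y$ such that
$$\frac1N\sum_{a=1}^Ne^{y_a}\ge e^{\bar y+\lambda_1(r)-\varepsilon/2}.$$
For each input coordinate $i$, create one high token of nominal weight $1$ and $N$ low tokens of weight $1/N$. Give all of them the perturbation $rx_i$. Then $A=B$ everywhere, so the output is $1/2$.

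In a cover by at most $e^{\nu n}$ sub-boxes, one has relative volume at least $e^{-\nu n}$. Call a coordinate of this sub-box *short* if its interval does not contain $[-1+\eta,1-\eta]$. Each short coordinate reduces the relative volume by a factor of at most $e^{-\eta/2}$. The fraction of short coordinates is therefore at most $\vartheta=2\nu/\eta$.

Choose $x$ in the sub-box with $rx_i=\bar y$ at every coordinate that is not short. Form a random score vector $s'$ from $s(x)$ as follows. At each such coordinate, replace the $N$ low-token perturbations by a uniformly random permutation of $y$.

The vector $s'$ lies in the sub-box's score box and has mean $s(x)$. Every outcome has group sums satisfying
$$\frac BA\ge\frac{(1-\vartheta)\,e^{\bar y+\lambda_1(r)-\varepsilon/2}}{e^{\bar y}+\vartheta e^r}\ge e^{\lambda_1(r)-\varepsilon},$$
provided $\nu$ is small enough. For any convex $g\le F_c$ on that score box, Jensen's inequality gives
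$$g(s(x))\le\mathbb E\,g(s')\le\mathbb E\,F_c(s')\le\sigma(-\lambda_1(r)+\varepsilon).\qquad\square$$
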